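\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Two-sided bounds on the Graver complexity\\ of arbitrary integer matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we extend the exponential lower bounds on the Graver complexity of $M$-fold matrices to matrices without any block structure. Let $A$ be an integer matrix with connected column matroid and kernel of dimension $d\geq1$, scaled so that each coordinate takes the value $1$ on the integer kernel. Call a set of columns thin if every Graver basis element has $1$-norm at most $2$ on it, and let $\kappa$ be the smallest kernel dimension that remains after deleting a thin set. We prove
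$(3/2)^{\kappa/3-1}\leq g(A)\leq(2d+1)\bigl((d+1)^2\Gamma\bigr)^{\kappa}$,
where $\Gamma$ is the largest entry of a Graver basis element. We deduce $g(A^{(M)})\geq(3/2)^{(d-1)(M-2)/3-1}$ for all $M\geq3$. Moreover, for any fixed $A$ and $B$, we show that the Graver complexity of $[A,B]^{(M)}$ is constant, linear or at least exponential in $M$, and we give an explicit criterion for each case.
\end{abstract}

\section{Introduction}

Let $A$ be an integer matrix with columns indexed by $E=\{1,\dots,n\}$, and let $L=\ker(A)\cap\Z^n$. Write $u\sqsubseteq v$ if $u_ev_e\geq0$ and $|u_e|\leq|v_e|$ for all $e$. The \emph{Graver basis} $\G(A)$ is the finite set of $\sqsubseteq$-minimal nonzero vectors of $L$ \cite{Graver}. Every $v\in L$ has a \emph{sign-compatible decomposition} as a sum of Graver basis elements $u\sqsubseteq v$. Graver bases underlie the polynomial-time algorithm \cite{DHOW} for integer programs given by an $N$-fold matrix
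\[
[A,B]^{(N)}=\begin{pmatrix}B&\cdots&B\\A&&\\&\ddots&\\&&A\end{pmatrix}
\]
with fixed blocks. A kernel vector of this matrix is a list of $N$ \emph{bricks} from $\ker(A)$. By \cite{HS,SS}, the number of nonzero bricks in a Graver basis element is at most the \emph{Graver complexity}
\begin{equation}\label{eq:g}
g(A,B)=\max\{\,t:\ Bx^1,\dots,Bx^t\text{ is a minimal zero-sum sequence},\ x^i\in\G(A)\,\}.
\end{equation}
Here a sequence with sum zero is \emph{minimal} if no nonempty proper subsequence has sum zero. When $B$ is the identity matrix, we write $A^{(N)}$ and $g(A)$.

For the incidence matrix $A_{3\times M}=(1,1,1)^{(M)}$, Berstein and Onn \cite{BO} proved that $g(A_{3\times M})$ is $\Omega(2^M)$ and $O(M^46^M)$. Kudo and Takemura \cite{KT} carried the lower bound over to larger complete bipartite graphs. Finhold and Hemmecke \cite{FH} then treated general $M$-fold matrices $A^{(M)}$. If $g_0\geq3$ is the largest size of a minimal linearly dependent subset of $\G(A)$, they showed that
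\begin{equation}\label{eq:FH}
g(A^{(M)})\geq\frac{(g_0-1)^{M-g_0+2}-1}{g_0-2}\qquad\text{for }M\geq g_0 .
\end{equation}
Their proof repeatedly moves the bricks of a vector with at least three nonzero bricks into a new position. Thus it relies on having many identical blocks. For arbitrary matrices, it is known that $g(A)$ is bounded in terms of $n$ and the largest entry of $A$, but not in terms of the format of $A$ alone \cite{OTV,SS}.

In this paper, we ask what takes the place of the ``three bricks'' behind \eqref{eq:FH} in a matrix that has no blocks, and whether the Graver complexity is small when this feature is absent. We show that three bricks should be replaced by three units of $1$-norm on a set of columns.

A \emph{circuit} of $A$ is a nonzero vector of $L$ with inclusion-minimal support and relatively prime entries. We call $A$ \emph{connected} if any two elements of $E$, not necessarily distinct, lie in the support of a circuit. For connected $A$ put
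\[
\gamma_e=\gcd\{x_e:x\in L\},\qquad \|x\|_F=\sum_{e\in F}\frac{|x_e|}{\gamma_e},\qquad \Gamma(A)=\max_{x\in\G(A),\,e\in E}\frac{|x_e|}{\gamma_e}.
\]
A set $F\subseteq E$ is \emph{thin} if $\|x\|_F\leq2$ for all $x\in\G(A)$, and we define
\[
\kappa(A)=\min_{F\text{ thin}}\ \dim\{x\in\ker(A): x_e=0\text{ for all }e\in F\}.
\]
For a general matrix, $\kappa$ and $\Gamma$ are the maxima over its connected components. With $d=\dim\ker(A)\geq1$, our main result is
\[
\max\bigl\{(3/2)^{\kappa/3-1},\ \Gamma+1\bigr\}\ \leq\ g(A)\ \leq\ (2d+1)\bigl((d+1)^2\,\Gamma\bigr)^{\kappa}.
\]
No unimodularity or bound on the entries is assumed.

For $M$-fold matrices, we obtain $g(A^{(M)})\geq(3/2)^{(g_0-2)(M-2)/3-1}$ for all $M\geq3$. This covers the range $3\leq M<g_0$ left out by \eqref{eq:FH}, and it shows that already $g(A^{(3)})$ is exponential in $g_0$. As a function of $M$, it grows faster than \eqref{eq:FH} if $g_0\geq26$; for smaller $g_0$, and in particular for $A_{3\times M}$, it grows more slowly. We also decide for every pair $A,B$ whether $g([A,B]^{(M)})$ is constant, linear or at least exponential in $M$, and no other behavior occurs. Finally, we characterize the classes of integer matrices, closed under deleting columns, on which $g$ is bounded by a polynomial in $d$.

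Like \cite{BO,FH,KT}, we obtain lower bounds from primitive relations that are enlarged step by step. We replace the addition of a brick by the addition of ears, in the sense of matroid theory. The main new tool is Lemma~\ref{lem:split}, which writes a Graver basis element as a difference of two others. The question whether three given elements lie in a circuit was studied by Seymour \cite{Seymour}; our thin sets, however, depend on the entries of $A$ and not only on its matroid. The upper bound uses the Steinitz lemma in the manner of \cite{EHK}.

Section~\ref{sec:main} contains the proof of the main result, Theorem~\ref{thm:main}. Its corollaries are derived in Section~\ref{sec:cor}. In Section~\ref{sec:ex} we give examples which limit possible improvements of both bounds.

\section{Main result}\label{sec:main}

As in \cite{BO,FH}, a relation $\sum_{i=1}^kh_ix^i=0$ is \emph{primitive} if the $h_i$ are nonzero integers with greatest common divisor $1$ and any $k-1$ of the $x^i$ are linearly independent. Taking $|h_i|$ copies of $\pm x^i$ then gives a minimal zero-sum sequence. So \eqref{eq:g} yields the following known bound.

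\begin{lemma}\label{lem:prim}
A primitive relation $\sum h_ix^i=0$ on elements of $\G(A)$ implies $g(A)\geq\sum|h_i|$.
\end{lemma}

For $H\subseteq E$, let $A_H$ be the submatrix with columns in $H$. Let $L(H)$ be the set of vectors of $L$ supported in $H$, let $d(H)$ be its rank, and put $\G(H)=\G(A)\cap L(H)$. Then $\G(H)$ is the Graver basis of $A_H$, and hence $g(A_H)\leq g(A)$. We say that a vector \emph{meets} a set if its support does. Every circuit belongs to $\G(A)$.

A nonempty set $H$ is \emph{connected} if $A_H$ is. The union of two intersecting connected sets is connected \cite[Chapter~4]{OxleyBook}. The maximal connected sets are the \emph{components}, and $L$ is the direct sum of the lattices $L(K)$ over all components $K$. Thus every Graver basis element is supported in one component, and $g(A)=\max_Kg(A_K)$.

It is convenient to describe primitive relations dually. A nonzero homomorphism $\varphi:L(H)\to\Q$ is a \emph{rigid weighting} of $H$ if it vanishes on $d(H)-1$ linearly independent elements of $\G(H)$. Put $W(\varphi)=\max\{|\varphi(x)|:x\in\G(H)\}$.

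\begin{lemma}\label{lem:rigid}
Let $\varphi$ be a rigid weighting of $H$ with $\varphi(x^0)=1$ for some $x^0\in\G(H)$. Then $g(A_H)\geq W(\varphi)+1$.
\end{lemma}

\begin{proof}
Let $z^1,\dots,z^{d(H)-1}\in\G(H)$ be linearly independent with $\varphi(z^i)=0$. Together with $x^0$, they form a basis of the rational span of $L(H)$. So any $x\in\G(H)$ can be written as $x=\varphi(x)x^0+\sum\lambda_iz^i$. Multiply by the least common denominator $h$ of the coefficients and omit zero terms. The result is a primitive relation whose absolute coefficients add up to at least $h(1+|\varphi(x)|)$. Now apply Lemma~\ref{lem:prim}.
\end{proof}

In a $2$-connected graph, an edge outside a given cycle can be joined to that cycle by two disjoint paths. The cycle is then the difference of two cycles through the edge. The next lemma extends this fact to Graver bases of arbitrary matrices.

\begin{lemma}\label{lem:split}
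Let $H$ be connected, let $f\in H$, and let $\beta$ be the smallest positive value of the coordinate $f$ on $L(H)$. Then every $x\in\G(H)$ with $x_f=0$ can be written as $x=y-y'$ with $y,y'\in\G(H)$ and $y_f=y'_f=\beta$.
\end{lemma}

\begin{proof}
All values of the coordinate $f$ on $L(H)$ are multiples of $\beta$. Decomposing a vector with $f$-entry $\beta$ sign-compatibly, we see that $P=\{p\in\G(H):p_f=\beta\}$ is nonempty.

Let $S=\supp(x)$, and suppose first that some $p\in P$ meets $S$. Consider the set
\[
C=\{\,y\in L(H):\ y_f=\beta\ \text{ and }\ y_e\sqsubseteq p_e\text{ for all }e\notin S\,\},
\]
which contains $p$. Choose $y\in C$ minimizing $\|y\|_1+\|y-x\|_1$. Assume that $y\notin\G(H)$. Then there is a nonzero $z\in L(H)$ with $z\sqsubseteq y$ and $z_f=0$. We have $y-z\in C$ and
\[
\|y-z\|_1=\|y\|_1-\|z\|_1,\qquad\|y-x-z\|_1\leq\|y-x\|_1+\|z\|_1 .
\]
By the choice of $y$, the inequality is an equality. This means that $z_e(x_e-y_e)\geq0$ for all $e$. Hence $0<z_e\leq y_e\leq x_e$ or $0>z_e\geq y_e\geq x_e$ for each $e\in\supp(z)$. In particular $z\sqsubseteq x$, so $z=x$, and $y$ agrees with $x$ on $S$. But now $y-x$ is a nonzero vector of $L(H)$ which vanishes on $S$ and satisfies $y-x\sqsubseteq p$. As $p\in\G(H)$ meets $S$, this is impossible. Thus $y\in P$.

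The set $C$ is invariant under adding $\pm x$. Therefore $y'=y-x$ is a minimizer for the same problem with $-x$ in place of $x$, and $y'\in P$ as well.

It remains to show that the union $X$ of the supports of all $p\in P$ equals $H$. By what we have proved, each $x\in\G(H)$ with $x_f=0$ is supported either in $X$ or in $H\setminus X$. These vectors and one element of $P$ generate $L(H)$. So $L(H)=L(X)\oplus L(H\setminus X)$, and no circuit in $L(H)$ meets both $X$ and $H\setminus X$. Since $H$ is connected, $X=H$.
\end{proof}

We now describe the lifting step. Let $H$ be connected. An \emph{ear} of $H$ is a nonzero vector $y\in L$ such that $H^+=H\cup\supp(y)$ is connected and $L(H^+)=L(H)\oplus\Z y$. An \emph{extension} of $H$ of \emph{cost} $m$ consists of
\begin{itemize}
\item[(a)] a connected set $H'\supseteq H$ with $d(H')=d(H)+m$,
\item[(b)] ears $y^0,\dots,y^l\in L(H')$ of $H$ and vectors $y^{l+1},\dots,y^m\in\G(H')$, where $0\leq l\leq m$, and
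\item[(c)] a primitive relation, with coefficients $h_0,\dots,h_m$, on the restrictions of $y^0,\dots,y^m$ to $E\setminus H$.
\end{itemize}
Its \emph{gain} is
\[
\theta=\frac{|h_0|+\dots+|h_l|}{2\min\{|h_0|,\dots,|h_l|\}}\ \geq\ \frac{l+1}{2}.
\]
So three ears already give a gain greater than $1$.

\begin{lemma}\label{lem:lift}
Given an extension of $H$ with gain $\theta$, every rigid weighting $\varphi$ of $H$ extends to a rigid weighting $\psi$ of $H'$ with $W(\psi)\geq\theta\,W(\varphi)$.
\end{lemma}

\begin{proof}
Number the ears so that $|h_0|=\min\{|h_0|,\dots,|h_l|\}$, and choose $x\in\G(H)$ with $|\varphi(x)|=W(\varphi)$. For $i\leq l$, apply Lemma~\ref{lem:split} to $H\cup\supp(y^i)$ and some $f\in\supp(y^i)\setminus H$. It shows that the coset $y^i+L(H)$ contains two Graver basis elements with difference $x$. Changing $y^i$ within this coset does not affect (c). So we may assume that $y^i$ and $y^i+x$ both lie in $\G(H')$. By (c), the vector $w=\sum_{i=0}^mh_iy^i$ lies in $L(H)$.

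Choose $\varepsilon_0,\dots,\varepsilon_l\in\{0,1\}$ and put $\varepsilon_i=0$ for $i>l$. The $m$ Graver basis elements $y^i+\varepsilon_ix$, $i=1,\dots,m$, are linearly independent modulo $L(H)$. Hence $\varphi$ has a unique extension $\psi_\varepsilon$ to $L(H')$ that vanishes on them, and $\psi_\varepsilon$ is rigid. Applying it to $\sum_{i=0}^m h_i(y^i+\varepsilon_ix)$ gives
\[
h_0\,\psi_\varepsilon(y^0+\varepsilon_0x)=\varphi(w)+\Bigl(\sum_{i=0}^l\varepsilon_ih_i\Bigr)\varphi(x).
\]
As $\varepsilon$ varies, the largest and the smallest value of the right-hand side differ by $(|h_0|+\dots+|h_l|)W(\varphi)$. One of them has absolute value at least half of this difference. Since $y^0+\varepsilon_0x\in\G(H')$, the corresponding $\psi_\varepsilon$ is as required.
\end{proof}

Multiplying each column $e$ of a connected matrix by $\gamma_e$ divides the coordinate $e$ of $L$ by $\gamma_e$. This preserves supports, linear relations and the order $\sqsubseteq$. Thus it changes none of $d$, $g$, $\kappa$ and $\Gamma$, and afterwards all $\gamma_e$ equal $1$.

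\begin{lemma}\label{lem:find}
Let $A$ be connected with $\gamma_e=1$ for all $e$. Then every connected set $H$ with $d(H)\leq\kappa(A)-3$ has an extension of cost $m\in\{2,3,4\}$ and gain at least $(3/2)^{m/3}$.
\end{lemma}

\begin{proof}
We first fix some notation. A \emph{basis} of a set of columns is a maximal linearly independent subset. For a basis $T$ of $E$ and $f\notin T$, the \emph{fundamental circuit} $p^f$ is the circuit supported in $T\cup\{f\}$, which we allow ourselves to rescale. The fundamental circuits form a basis of $\ker(A)$. We will use the following fact, for $A$ and for its submatrices.
\begin{itemize}
\item[$(*)$] If $u,v$ are different fundamental circuits for the same basis and $u_e=\rho v_e\neq0$, then $u-\rho v$ is a multiple of a circuit.
\end{itemize}
Indeed, $J=\supp(u)\cup\supp(v)$ has only two elements outside the basis, so $d(J)=2$ and $d(J\setminus\{e\})=1$.

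Call a basis $T$ of $E$ \emph{admissible} if $T\cap H$ is a basis of $H$. Given such a $T$, put $F=E\setminus(T\cup H)$. For $F'\subseteq F$, put $H_{F'}=H\cup\bigcup_{f\in F'}\supp(p^f)$. The circuits $p^f$ with $f\in H\setminus T$ are supported in $H$. Expanding in fundamental circuits, we therefore get
\begin{equation}\label{eq:HF}
L(H_{F'})=\{v\in L:\ v_f=0\text{ for all }f\in F\setminus F'\},\qquad d(H_{F'})=d(H)+|F'|.
\end{equation}
In particular, $L(E\setminus F)=L(H)$. So a linear relation on vectors of $L$ holds outside $H$ if and only if it holds on $F$. Also $|F|=d(E)-d(H)\geq3$, because $\kappa(A)\leq d(E)$.

For $f\in F$, call $p^f$ \emph{attached} if it meets $H$. In this case $H_{\{f\}}$ is connected and $L(H_{\{f\}})/L(H)$ is infinite cyclic. A representative of a generator is an ear. Thus an attached circuit agrees outside $H$ with a nonzero multiple of an ear. From now on, let $T$ be an admissible basis with as many attached circuits as possible.

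\medskip\noindent
\emph{Case 1: Some $p^f$, $f\in F$, is not attached.}
Let $X$ be the union of the supports of the unattached $p^f$, $f\in F$. If no attached circuit met $X$, then every fundamental circuit would be supported in $X$ or in $E\setminus X$, and $A$ would not be connected. So there are an unattached $z=p^{f_0}$ and an attached $p=p^{f_1}$ whose supports share an element $e$. Necessarily $e\in T\setminus H$. Scale all fundamental circuits through $e$ to have $e$-entry $1$.

Assume that $p$ is the only attached circuit through $e$. Exchanging $e$ for $f_1$ gives another admissible basis. This exchange keeps $p$ and the fundamental circuits that avoid $e$, and it replaces every other $p^f$ by $p^f-p$, which meets $H$. The number of attached circuits increases, a contradiction.

Hence there is a second attached circuit $q=p^{f_2}$ through $e$. The vectors $p-z$ and $q-z$ are attached fundamental circuits for the admissible basis obtained by exchanging $e$ for $f_0$. We have
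\[
p-q-(p-z)+(q-z)=0,
\]
and any three of these four vectors are linearly independent on $F$. The set $H'=H_{\{f_0,f_1,f_2\}}$ is connected. So the four corresponding ears give an extension of cost $3$ and gain at least $2$.

\medskip
In the remaining cases all $p^f$, $f\in F$, are attached. Then every $H_{F'}$ is connected. For $f\in F$, let $y^f\in L(H_{\{f\}})$ be an ear with $\beta_f:=y^f_f>0$. Its other entries in $F$ are zero.

\medskip\noindent
\emph{Case 2: Some $x\in\G(A)$ has exactly $m\in\{3,4\}$ nonzero entries in $F$.}
Let $F'=F\cap\supp(x)$. The ears $y^f$, $f\in F'$, and the vector $x$ give an extension with $H'=H_{F'}$. It has cost $m$ and gain at least $m/2\geq(3/2)^{m/3}$.

\medskip\noindent
\emph{Case 3: No element of $\G(A)$ has exactly three or four nonzero entries in $F$.}
Let $\mathcal B$ be the set of Graver basis elements with at most two nonzero entries in $F$. We claim that $\mathcal B=\G(A)$.

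First, $\mathcal B$ contains all circuits; this step is analogous to Oxley's theorem \cite{Oxley} on intersections of circuits and cocircuits. Suppose that $c\notin\mathcal B$ is a circuit, chosen so that $F'=F\cap\supp(c)$ has the smallest possible size $k$. Then $k\geq5$. Choose a basis of $H_{F'}$ for which $c$ is a fundamental circuit. The restriction of $L(H_{F'})$ to $F'$ has rank $k$. So there is a fundamental circuit $u$ for this basis such that the ratios $u_f/c_f$, $f\in F'$, are not all equal. One of these ratios, say $\rho$, occurs at most $k/2$ times. The vector $u-\rho c$ is a multiple of a circuit, by $(*)$ if $\rho\neq0$ and trivially otherwise. It has at least $k/2>2$ and at most $k-1$ nonzero entries in $F$, which contradicts the choice of $c$.

Second, the circuits generate the lattice $L$. This is known \cite{ES}, and we recall the argument. Delete dependent rows of $A$. For a basis $T'$ of $E$, let $\delta_{T'}$ be $\det A_{T'}$ divided by the greatest common divisor of all maximal minors. By Cramer's rule, the fundamental circuit of $f\notin T'$ is integral when it is scaled to have $f$-entry $\delta_{T'}$. Hence $\delta_{T'}v$ is an integer combination of circuits for every $v\in L$. As the numbers $\delta_{T'}$ have greatest common divisor $1$, so is $v$.

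Third, we use the completion criterion for Graver bases \cite{Hemmecke}. Write a given $x\in\G(A)$ as a sum of elements $u^i\in\mathcal B$ with $\sum\|u^i\|_1$ as small as possible. Suppose that two summands $u^i,u^j$ have opposite signs in some coordinate. Their sum has at most four nonzero entries in $F$. By the hypothesis of Case~3, all terms of a sign-compatible decomposition of $u^i+u^j$ lie in $\mathcal B$. Substituting this decomposition decreases $\sum\|u^i\|_1$, which is impossible. So all $u^i\sqsubseteq x$, and $x\in\mathcal B$. The claim is proved.

For distinct $f,f'\in F$ and positive integers $a,b$, say that $(a,b)$ \emph{occurs at} $(f,f')$ if some $x\in\G(A)$ has $|x_f|=a$ and $|x_{f'}|=b$. For any third element $f''\in F$, we have:
\begin{equation}\label{eq:rule}
\text{if $(a,b)$ occurs at $(f,f')$, then $(a,1)$ occurs at $(f,f'')$.}
\end{equation}
Indeed, $x_{f''}=0$, so Lemma~\ref{lem:split}, applied to $E$, gives $x=y-y'$ with $y,y'\in\G(A)$ and $y_{f''}=y'_{f''}=1$. Each of $y,y'$ has at most one further nonzero entry in $F$. So one of them has the entry $\pm a$ at $f$, and the other has the entry $\pm b$ at $f'$.

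Since $d(E\setminus F)=d(H)<\kappa(A)$, the set $F$ is not thin. Take $x\in\G(A)$ with $\|x\|_F\geq3$. If $x$ has two nonzero entries in $F$, then some $(a,b)$ with $a\geq2$ occurs at a pair $(f,f')$. The same holds if $x_f$ is its only nonzero entry in $F$: write $x=y-y'$ with $y_{f'}=y'_{f'}=1$ by Lemma~\ref{lem:split}, and note that $|y_f|\geq2$ or $|y'_f|\geq2$.

Let $f''\in F\setminus\{f,f'\}$. Three applications of \eqref{eq:rule} show in turn that $(a,1)$ occurs at $(f,f'')$, that $(1,1)$ occurs at $(f'',f')$, and that $(1,1)$ occurs at $(f'',f)$. Let $u,v\in\G(A)$ realize $(a,1)$ and $(1,1)$ at $(f,f'')$, respectively. For a suitable sign, the only nonzero entry of $\beta_fv\pm y^f$ in $F$ is $\pm\beta_f$, at position $f''$. By \eqref{eq:HF}, $\beta_{f''}$ divides $\beta_f$. By symmetry, $\beta_f=\beta_{f''}$. Therefore, with suitable signs,
\[
y^{f''}\pm a\,y^f\pm\beta_f\,u=0\quad\text{on }F .
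\]
Any two of these three vectors are linearly independent on $F$. We obtain an extension with $H'=H_{\{f,f''\}}$, of cost $2$ and gain $(a+1)/2\geq3/2$.
\end{proof}

We can now state and prove our main result.

\begin{theorem}\label{thm:main}
Let $A$ be an integer matrix with $d=\dim\ker(A)\geq1$, and let $\kappa=\kappa(A)$ and $\Gamma=\Gamma(A)$. Then
\[
\max\bigl\{(3/2)^{\kappa/3-1},\ \Gamma+1\bigr\}\ \leq\ g(A)\ \leq\ (2d+1)\bigl((d+1)^2\,\Gamma\bigr)^{\kappa}.
\]
Moreover, for each integer $D$ with $1\leq D\leq\kappa$, there is a set $H\subseteq E$ with $d(H)\leq D$ and $g(A_H)\geq(3/2)^{(D-4)/3}$.
\end{theorem}

\begin{proof}
The numbers $g$, $\kappa$ and $\Gamma$ are maxima over the components, and the upper bound is nondecreasing in $d$, $\kappa$ and $\Gamma$. So we may assume that $A$ is connected, and then that all $\gamma_e=1$.

\medskip\noindent\emph{Lower bounds.}
Start with a circuit $x^0$, the connected set $H=\supp(x^0)$ with $d(H)=1$, and the rigid weighting given by $\varphi(x^0)=1$. As long as $d(H)\leq\kappa-3$, enlarge $H$ and extend $\varphi$ by Lemmas~\ref{lem:find} and~\ref{lem:lift}. At every stage, Lemma~\ref{lem:rigid} gives
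\[
g(A_H)\geq W(\varphi)\geq(3/2)^{(d(H)-1)/3}.
\]
The process ends with $d(H)\geq\kappa-2$, and so $g(A)\geq(3/2)^{\kappa/3-1}$. Each step increases $d(H)$ by at most $4$. Hence the last set with $d(H)\leq D$ has $d(H)\geq D-3$, which proves the final assertion.

For $e\in E$, the map $x\mapsto x_e$ is a rigid weighting of $E$, since its kernel is generated by $\G(E\setminus\{e\})$. As $\gamma_e=1$, it takes the value $1$ on some Graver basis element. Lemma~\ref{lem:rigid} now gives $g(A)\geq\Gamma+1$.

\medskip\noindent\emph{Upper bound.}
Subsets of thin sets are thin. So we can choose a thin set $F$ with $d(E\setminus F)=\kappa$ and $|F|=d-\kappa$. Choose a set $K$ of $\kappa$ further coordinates such that the restriction to $F\cup K$ is injective on $L$. Consider a minimal zero-sum sequence in $\G(A)$. Partition it into groups whose restrictions to $F$ are minimal zero-sum sequences.

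We claim that each group has at most $\ell=2|F|+1$ terms. In this paragraph all vectors are restricted to $F$. A group with a zero term has only one term. In any other group, each term is a signed unit vector or a sum of two signed unit vectors without cancellation. If there is a term $v$ of norm $1$, begin with it and put $u=0$. Otherwise begin with any term, written as $u+v$. We order the group so that each proper partial sum is $u$ plus a signed unit vector. Let $u+v$ be such a sum. It is nonzero, so it has the sign of $v$ in the coordinate of $v$. Some unused term has the opposite sign there, and is thus of the form $-v+v'$, where $v'$ is a signed unit vector or zero. Append this term; the new partial sum is $u+v'$. If $v'=0$, then $u=0$, and the group is complete by minimality. Again by minimality, the proper partial sums are distinct. There are at most $2|F|$ of them, which proves the claim.

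The sums of the groups vanish on $F$. Their restrictions to $K$ therefore form a minimal zero-sum sequence in $\Z^\kappa$, with entries of absolute value at most $\ell\,\Gamma$. The Steinitz lemma \cite{GS} states that vectors of norm at most $R$ in a $\kappa$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $\kappa R$. The nonempty partial sums of a minimal zero-sum sequence are distinct. So there are at most $(2\kappa\ell\,\Gamma+1)^\kappa$ groups. Finally, $\ell\leq2d+1$ and
\[
2\kappa\ell+1=4\kappa(d-\kappa)+2\kappa+1\leq(d+1)^2 .
\]
Thus the sequence has at most $(2d+1)\bigl((d+1)^2\Gamma\bigr)^\kappa$ terms.
\end{proof}

\section{Corollaries}\label{sec:cor}

We begin with the matrices $A^{(M)}$, for which the hypothesis $M\geq g_0$ of \eqref{eq:FH} is no longer needed.

\begin{corollary}\label{cor:AM}
Suppose that $A$ has a component whose kernel has dimension $d\geq2$. Then
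\[
g(A^{(M)})\geq(3/2)^{(d-1)(M-2)/3-1}\qquad\text{for all }M\geq3 .
\]
In particular, if $g_0\geq3$, then $g(A^{(M)})\geq(3/2)^{(g_0-2)(M-2)/3-1}$ for all $M\geq3$.
\end{corollary}

\begin{proof}
After deleting columns, we may assume that $A$ is connected. If $x$ is a circuit of $A$, then placing $x$ and $-x$ in two bricks gives a circuit of $A^{(M)}$. Hence $A^{(M)}$ is connected. Its kernel has dimension $d(M-1)$.

Suppose that a set $F$ of columns of $A^{(M)}$ contains two coordinates $e,e'$ of a brick $i$ and a coordinate $e''$ of another brick $j$. Let $x$ be a circuit of $A$ through $e$ and $e'$. If $x_{e''}\neq0$, place $x$ and $-x$ in the bricks $i$ and $j$. Otherwise, write $x=y-y'$ with $y,y'\in\G(A)$ and $y_{e''}\neq0$ by Lemma~\ref{lem:split}, and place $x$, $-y$, $y'$ in the bricks $i$, $j$ and a third brick. In both cases we get an element of $\G(A^{(M)})$ with at least three nonzero entries in $F$. So $F$ is not thin.

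Therefore a thin set lies in a single brick or has at most $M$ elements. It follows that
\[
\kappa(A^{(M)})\geq\min\{d(M-2),\ d(M-1)-M\}\geq(d-1)(M-2),
\]
and Theorem~\ref{thm:main} applies. For the last statement, note that a minimal dependent subset of $\G(A)$ is supported in one component. So some component has $d\geq g_0-1$.
\end{proof}

For $A=(1,\dots,1)$ with $n$ entries, we have $g_0=n$ and $g(A^{(2)})=g(A)=n$, while $g(A^{(3)})=O(n^46^n)$ by \cite{BO}. So an exponential bound cannot hold for $M=2$, and for $M=3$ the exponent in Corollary~\ref{cor:AM} has the best possible order.

Next we allow an arbitrary second block $B$.

\begin{corollary}\label{cor:AB}
Let $A$ and $B$ be integer matrices with the same number of columns and $\ker(A)\neq0$. Let $Y$ contain one vector from each pair $\pm y\in\G(A)$ with $By\neq0$.
\begin{itemize}
\item[(a)] If $Y=\emptyset$, then $g([A,B]^{(M)})=g(A)$ for all $M$.
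\item[(b)] If $Y$ is nonempty and linearly independent, and $g(A,B)=2$, then
\[
M\leq g([A,B]^{(M)})\leq\max\{g(A),\,|Y|\cdot M\}\qquad\text{for all }M\geq2.
\]
\item[(c)] In all other cases,
\[
g([A,B]^{(M)})\geq(3/2)^{(M-\rank B)/3-2}\qquad\text{for all }M\geq g(A,B).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Write $y[i]$ for the vector with $y$ in brick $i$ and zeros elsewhere. We use the two observations behind \eqref{eq:g}. If $y^1,\dots,y^t\in\G(A)$ and $By^1,\dots,By^t$ is a minimal zero-sum sequence, then $\sum_jy^j[i_j]$ lies in $\G([A,B]^{(M)})$ for any distinct $i_1,\dots,i_t$. Conversely, decomposing the bricks sign-compatibly shows that every element of $\G([A,B]^{(M)})$ is such a sum, with $i_j$ not necessarily distinct. In particular, $y[i]-y[i']$ is a Graver basis element for $y\in Y$ and $i\neq i'$, and $g(A,B)\geq2$ if $Y\neq\emptyset$.

(a) Here $B$ vanishes on $\ker(A)$, so the kernel of $[A,B]^{(M)}$ is a direct sum of $M$ copies of $\ker(A)$.

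(b) For $y\in Y$, the $M$ vectors $y[i]-y[i+1]$, with indices modulo $M$, form a minimal zero-sum sequence. This gives the lower bound.

Choose the signs in $Y$ so that no two vectors of $BY=\{By:y\in Y\}$ are opposite. Then the set $BY$ is linearly independent, since a primitive relation on it would give $g(A,B)\geq3$. Let $K$ be a component of $A$ that supports some $y^0\in Y$. For $x\in L(K)$, let $\chi(x)$ be the coefficient of $By^0$ when $Bx$ is expanded in $BY$. On $\G(K)$, the map $\chi$ takes only the values $0,\pm1$.

The lattice $\{(x,\chi(x)):x\in L(K)\}$ is the integer kernel of a matrix. This matrix is connected, since $(x,\chi(x))$ is a circuit whenever $x$ is, and $\chi\neq0$. If $(y,1)$ is in its Graver basis, then $y\in Y$, because a sign-compatible decomposition of $y$ has a term on which $\chi$ equals $1$. If $x\in\G(K)$ and $Bx=0$, then $(x,0)$ is in its Graver basis. By Lemma~\ref{lem:split}, every such $x$ is a difference of two elements of $Y$.

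The components of $A$ that support no element of $Y$ give direct summands of the kernel of $[A,B]^{(M)}$, one in each brick. These have Graver complexity at most $g(A)$. All other Graver basis elements of $[A,B]^{(M)}$ are, by the above, differences of two of the $|Y|\cdot M$ linearly independent vectors $y[i]$. A minimal zero-sum sequence of such differences is a directed cycle, so it has at most $|Y|\cdot M$ terms.

(c) By Theorem~\ref{thm:main}, it suffices to show that $\kappa([A,B]^{(M)})\geq M-3-\rank B$.

Suppose first that $t=g(A,B)\geq3$, and let $y^1,\dots,y^t$ attain the maximum in \eqref{eq:g}. By the first observation, all $y^j[i]$ are supported in one component $K$ of $[A,B]^{(M)}$. Let $F\subseteq K$ be thin. Assume that for each $j\in\{1,2,3\}$ there are three indices $i$ such that $y^j[i]$ meets $F$. Then we can choose distinct $i_1,\dots,i_t$ such that $\sum_jy^j[i_j]$ has at least three nonzero entries in $F$, a contradiction. Hence, for some $j$, at least $M-2$ of the vectors $y^j[i]$ avoid $F$. Their differences show that $d(K\setminus F)\geq M-3$.

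Otherwise $Y$ has a minimal dependent subset $\{y^1,\dots,y^t\}$. By minimality, this set cannot be split into two nonempty parts supported on disjoint sets of coordinates. So again all $y^j[i]$ are supported in one component $K$. Let $F\subseteq K$ be thin. If $\|y^j[i]\|_F\geq2$ for some $i,j$, then $y^j[i']$ avoids $F$ for all $i'\neq i$, and $d(K\setminus F)\geq M-2$. If not, then each $y^j[i]$ restricts to zero or to a signed unit vector on $F$, after division by the $\gamma_e$. For fixed $i$ these restrictions are dependent. So one of them is zero, or two of them agree up to sign. Thus for each $i$ there is a nonzero $v^i\in\ker(A)$ such that $v^i[i]$ is supported in $K\setminus F$. The combinations $\sum\lambda_iv^i[i]$ with $\sum\lambda_iBv^i=0$ show that $d(K\setminus F)\geq M-\rank B$.
\end{proof}

The remaining corollaries assume no block structure. The first one needs only the number of columns and the rank.

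\begin{corollary}\label{cor:wide}
Let $A$ be connected, with columns $a_1,\dots,a_n$ and $n\geq2$. Suppose that the vectors $\gamma_ea_e$ are pairwise distinct up to sign, which holds for instance if no two columns are parallel. Then
\[
g(A)\geq(3/2)^{(n-2\rank A)/3-1}.
\]
\end{corollary}

\begin{proof}
No column is zero. So a circuit supported in a thin set would give a relation $\gamma_ea_e=\pm\gamma_fa_f$ with $e\neq f$. Hence the columns in a thin set $F$ are linearly independent, and $d(E\setminus F)\geq n-\rank A-|F|\geq n-2\rank A$.
\end{proof}

\begin{corollary}\label{cor:class}
Let $\mathcal A$ be a class of integer matrices that is closed under deleting columns, and put
$g_{\mathcal A}(D)=\sup\{g(A):A\in\mathcal A,\ 1\leq\dim\ker(A)\leq D\}$.
If $\kappa$ is unbounded on $\mathcal A$, then $g_{\mathcal A}(D)\geq(3/2)^{(D-4)/3}$ for all $D\geq1$. The function $g_{\mathcal A}$ is bounded by a polynomial if and only if, on $\mathcal A$, the number $\kappa(A)$ is bounded by a constant and $\Gamma(A)$ is bounded by a polynomial in $\dim\ker(A)$.
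\end{corollary}

\begin{proof}
The first statement is the final assertion of Theorem~\ref{thm:main}. Together with $\Gamma(A)<g(A)$, it shows that the two conditions are necessary. They are sufficient by the upper bound in Theorem~\ref{thm:main}.
\end{proof}

\section{Sample constructions}\label{sec:ex}

Our first example shows that exponential growth does not require three bricks.

\begin{example}
Let $A=(1,1,-1,-1)$ and $B=(1,1,0,0)$. On $\G(A)$, the matrix $B$ takes only the values $0,\pm1$, so $g(A,B)=2$. Hence no element of $\G([A,B]^{(M)})$ has more than two nonzero bricks. However, the four vectors of $Y$ satisfy
\[
(1,0,1,0)+(0,1,0,1)=(1,0,0,1)+(0,1,1,0).
\]
By Corollary~\ref{cor:AB}(c), $g([A,B]^{(M)})\geq(3/2)^{(M-7)/3}$ for $M\geq2$.
\end{example}

The next example shows that $\kappa$ is not determined by the matroid, and that the base $(3/2)^{1/3}\approx1.145$ in Theorem~\ref{thm:main} cannot be replaced by any number greater than $2$.

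\begin{example}
Let $M\geq2$, and let $C$ be the row with $M$ ones and $M$ twos. Denote the corresponding unit vectors by $u_1,\dots,u_M$ and $v_1,\dots,v_M$. Then $\G(C)$ consists of the vectors $u_i-u_j$ and $v_i-v_j$ with $i\neq j$, and of the vectors $\pm(u_i+u_j-v_k)$, where $i=j$ is allowed. All $\gamma_e$ equal $1$. A set is thin if and only if it does not contain both a one and a two, so $\kappa(C)=M-1$. The row of $2M$ ones has the same matroid, but it has $\kappa=0$ and Graver complexity $2M$.

If we halve the first $M$ coordinates, then every element of $\G(C)$ becomes a convex combination of zero and differences of two unit vectors. These differences form a totally unimodular matrix. By multilinearity, all minors of the matrix with columns $\G(C)$ are at most $2^M$ in absolute value. For a matrix of rank $r$ with $N$ columns and minors bounded by $\Delta$, every Graver basis element has $1$-norm at most $(r+1)(N-r)\Delta$; see \cite[Theorem~4.7]{Sturmfels} and \cite[Section~3]{SS}. Here $r=2M-1$ and $N=O(M^3)$. Thus $g(C)=O(M^42^M)=O(\kappa^42^\kappa)$.
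\end{example}

Finally, for fixed $\kappa$ the upper bound in Theorem~\ref{thm:main} has degree $2\kappa+1$ in $d$. This degree cannot be lowered below $\kappa$, even if $\Gamma=1$.

\begin{example}
Let $k,q\geq1$. Take a directed cycle of length $k+2$, and replace its arcs by the bundles of parallel arcs
\[
\{a_0,\dots,a_{qk}\},\qquad\{b_0,\dots,b_{qk}\},\qquad\{s_i,s_i'\}\quad(i=1,\dots,k).
\]
Let $A$ be the node-arc incidence matrix. Its Graver basis consists of the signed cycles, which use either two arcs of one bundle or one arc of each bundle. So $\Gamma=1$ and $d=2qk+k+1$. The union of the first two bundles is thin, whence $\kappa\leq k$.

Define recursively
\[
w_0=0,\qquad\sigma_1=1,\qquad w_j=w_{j-1}+\sigma_{\lceil j/q\rceil},\qquad\sigma_{i+1}=w_{qi}.
\]
Give the arcs $a_j,b_j,s_i,s_i'$ the weights $w_j,-w_j,\sigma_i,0$, respectively. We describe a cycle through all bundles by listing its unprimed arcs. The $d-1$ cycles
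\[
(a_j,b_j)\ \ (0\leq j\leq qk),\qquad(a_{j-1},b_j,s_{\lceil j/q\rceil})\ \ (1\leq j\leq qk),\qquad(a_0,b_{qi},s_{i+1})\ \ (1\leq i<k)
\]
have weight zero. They are linearly independent, since they can be ordered along the recursion so that each contains a new arc. So the weighting is rigid. The cycle $s_1-s_1'$ has weight $1$, and the cycle $a_{qk}-a_0$ has weight $w_{qk}\geq q^k$. Lemma~\ref{lem:rigid} gives
\[
g(A)>q^k=\Bigl(\frac{d-k-1}{2k}\Bigr)^{k}.
\]
\end{example}

We do not know the best base in the lower bound of Theorem~\ref{thm:main}. By Example~2, it lies between $(3/2)^{1/3}$ and $2$.

\end{document}
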